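# Optimal Limited Memory Matrix Approximation With Weighted Norms and Secant Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Berglund and Johansson found the nearest "low-rank plus shift" matrix to a symmetric matrix in the Frobenius norm, the $l^2$ norm and three Stein losses. Their argument needs unitary invariance, which excludes both the weighted norms and the secant equations that define quasi-Newton updates. In this article, we remove both restrictions. We determine the form of an optimal limited memory matrix for every unitarily invariant norm with every positive definite weight, and for the Stein losses, subject to secant equations. We then optimize the shift globally. The weighted $l^2$ norm leads to one monotone scalar equation. For the other measures, $O(\varepsilon^{-1}\log(n/\varepsilon))$ further eigenvalue problems give a solution within a factor $1+\varepsilon$ of optimal. For weighted Frobenius norms and the Stein losses, the problem can be solved in time polynomial in the input length and the number of correct digits. This yields limited memory versions of the PSB, DFP and BFGS updates that retain their least-change characterizations. Finally, we prove that the weighted problem becomes NP-hard under general eigenvalue constraints, and already when the limited memory matrix must be positive semidefinite.

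## 1 Introduction

When gradients are expensive and the number of variables is large, an optimization method should retain as much curvature information as its memory allows. Full memory quasi-Newton methods do this through a least-change principle: the new Hessian approximation is the solution of the secant equation that lies closest to the old one. Weighted Frobenius norms [2] and a measure built from the trace and the determinant [3] lead to the standard update formulas.

Limited memory methods work with multiples of the identity plus symmetric matrices of rank at most $m$. This set, denoted ${\mathcal L}_{m,n}$, is not convex, which makes the principle harder to apply. Vlček and Lukšan [4] apply it to a rectangular factor of the low-rank term and choose the shift separately.

Berglund and Johansson [1] optimize the shift and the low-rank term together. They show that eigenvalue-constrained nearest matrix problems, in unitarily invariant norms and Stein losses, have solutions with the same eigenvectors as the given matrix. From this they obtain the nearest matrix in ${\mathcal L}_{m,n}$ for five measures. They point out that their argument does not reach weighted norms, and they treat bounds on the eigenvalues only for the $l^2$ norm. Their nearest matrix also need not satisfy the secant equation. Wang [5] has since extended the common eigenvector principle to many divergences, but still requires an invariant measure and an invariant constraint set.

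Without invariance, more is known when the shift is *fixed*. Golub, Hoffman and Stewart [6] and Demmel [7] find the smallest change of a submatrix that lowers the rank. Wang, Li and Lim [9] treat weighted Frobenius problems with a prescribed eigenvalue. Closest to our starting point, Higham and Cheng [8] find the smallest perturbation of a diagonal block, in any unitarily invariant norm, that increases the number of nonnegative eigenvalues by a given amount. For linearly structured perturbations and an *unknown* multiple eigenvalue, Lalhriatpuia, Saha and Sharma [10] compute local solutions by nonlinear programming. We know of no earlier globally optimal and efficient method for the problem with a free shift and weights or secant equations.

This paper provides such methods. In the first part, we prove a two-sided, weighted counterpart of the result of Higham and Cheng (Theorem 1). We use it to describe the nearest limited memory matrix (Theorem 2). The solutions in [1, Theorems 3–7] are the cases with no weight and no secant equation. We then optimize the shift globally (Theorems 3–5), and show that the work on $n$-dimensional vectors is of the same order as in [1] (Theorem 6).

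In the second part, we derive least-change limited memory updates (Theorem 7). We also show that, once a weight is present, the arbitrary eigenvalue constraints of [1, Theorem 1] make the problem NP-hard (Theorem 8).

## 2 Nearest matrix problems with weights and secant equations

We start with constraints on the number of eigenvalues on each side of a level, specialize to limited memory matrices, and then turn to computation. Matrices that are approximated, and their approximations, are real and symmetric. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n$, and $n_-$ and $n_+$ count the negative and positive ones.

### 2.1 Eigenvalue constraints with one free level

Let $A$ and $M\succ0$ be $n\times n$ matrices, and let $S\in\mathbb R^{n\times q}$ have full column rank, where $q=0$ is allowed. The constraint $XS=AS$ says that $X$ keeps the secant equations satisfied by $A$. We consider dissimilarity measures

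$$d(X,A)=\Phi\big(\mathrm{Eig}(M^{-1}(X-A))\big).\tag{1}$$

Here $\Phi:\mathbb R^n\to[0,\infty]$ is permutation invariant, has compact sublevel sets, and does not increase when an argument is multiplied by a number in $[0,1]$. Shorter lists of arguments are padded with zeros, and an infinite argument gives the value $\infty$.

The main examples have the form

$$\Phi(x)=\Gamma(\phi(x_1),\dots,\phi(x_n)),\tag{2}$$

where $\Gamma$ is a symmetric gauge function with $\Gamma(1,0,\dots,0)=1$. Whenever we refer to (2), we mean one of the following cases.

| Measure | $M$ | $\Gamma$ | $\phi(t)$ |
|---|---|---|---|
| Any unitarily invariant norm of $W^{1/2}(X-A)W^{1/2}$ | $W^{-1}$ | any | $\lvert t\rvert$ |
| The $p$th power of its Schatten $p$-norm | $W^{-1}$ | sum | $\lvert t\rvert^p$ |
| Stein loss, $\operatorname{tr}(X^{-1}A)-\log\det(X^{-1}A)-n$ | $A$ | sum | $\log(1+t)-\frac{t}{1+t}$ |
| Inverse Stein loss, $\operatorname{tr}(XA^{-1})-\log\det(XA^{-1})-n$ | $A$ | sum | $t-\log(1+t)$ |
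| Symmetrized Stein loss, the sum of these two | $A$ | sum | $\frac{t^2}{1+t}$ |

In the last three cases $A\succ0$, and we set $\phi(t)=\infty$ for $t\le-1$, which enforces $X\succ0$.

The weight and the secant equations enter through the single matrix

$$K=M-MS(S^TMS)^{-1}S^TM=M^{1/2}\Pi M^{1/2},\tag{3}$$

where $\Pi$ is the orthogonal projector onto the orthogonal complement of the range of $M^{1/2}S$. Note that $K\succeq0$, $KS=0$ and $KM^{-1}K=K$.

The function $t\mapsto\lambda_i(A+tK)$ is continuous and nondecreasing. For $\alpha\in\mathbb R$, let $t_i(\alpha)$ be the solution of

$$\lambda_i(A+tK)=\alpha$$

with the least absolute value. If there is none, let $t_i(\alpha)=\pm\infty$, with the sign of $\alpha-\lambda_i(A)$. For $\tau\ge0$ we then have

$$t_i(\alpha)\le\tau\iff\alpha\le\lambda_i(A+\tau K),\qquad t_i(\alpha)\ge-\tau\iff\alpha\ge\lambda_i(A-\tau K).\tag{4}$$

Thus $t_i(\alpha)$ has the sign of $\alpha-\lambda_i(A)$, is nondecreasing in $\alpha$, and is nonincreasing in $i$. With $A_\alpha=A-\alpha I$, it also follows that

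$$\#\{i:t_i(\alpha)>\tau\}=n_-(A_\alpha+\tau K),\qquad \#\{i:t_i(\alpha)<-\tau\}=n_+(A_\alpha-\tau K).\tag{5}$$

Let $J$ be a set of indices for which $t_i=t_i(\alpha)$ is finite. By Lemma 1 in the appendix, the indices $i\in J$ with $t_i\ne0$ can be assigned vectors $v_i$ that satisfy $(A_\alpha+t_iK)v_i=0$ and are orthonormal with respect to $K$. Define

$$X(\alpha,J)=A+\sum_{i\in J,\ t_i\neq0}t_i\,Kv_iv_i^TK.\tag{6}$$

**Theorem 1.** *Let $\mathcal E(\alpha,j,l)=\{X:n_-(X-\alpha I)\le j,\ n_+(X-\alpha I)\le l\}$ and*

$$J=\{i>j:t_i(\alpha)>0\}\cup\{i\le n-l:t_i(\alpha)<0\}.$$

*The problem*

$$\text{minimize } d(X,A)\quad\text{subject to}\quad XS=AS,\quad X\in\mathcal E(\alpha,j,l)$$

*is feasible if and only if $t_i(\alpha)$ is finite for all $i\in J$. In that case, $X(\alpha,J)$ is optimal for every measure (1), and the optimal value is $\Phi((t_i(\alpha))_{i\in J})$.*

*Proof.* If these numbers are finite, Lemma 2 shows that $X(\alpha,J)$ is feasible and has the stated value.

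Conversely, let $X$ be feasible and put $E=M^{-1/2}(X-A)M^{-1/2}$. Since $EM^{1/2}S=0$, we have $E=\Pi E\Pi$. Let $e_r$ be the positive part of the $r$th largest eigenvalue of $E$. Then $E-e_r\Pi$ has at most $r-1$ positive eigenvalues, and so does the congruent matrix $X-A-e_rK$. By subadditivity of $n_-$,

$$n_-(A_\alpha+e_rK)\le n_-(X-\alpha I)+n_+(X-A-e_rK)\le j+r-1.$$

By (5), $t_{j+r}(\alpha)\le e_r$ whenever $j+r\le n$. The positive numbers $t_i(\alpha)$, $i\in J$, are therefore bounded by distinct members of the list of positive eigenvalues of $E$.

The same argument with the signs reversed shows that $-t_{n-l+1-r}(\alpha)$ is at most the positive part of the $r$th largest eigenvalue of $-E$. Hence $(t_i(\alpha))_{i\in J}$ is finite, and is obtained from the eigenvalues of $E$ by permuting them and multiplying them by numbers in $[0,1]$. This gives the lower bound on $d(X,A)$. ∎

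Any eigenvalue constraint that is a union of sets $\mathcal E(\alpha,j,l)$ is thereby reduced to a search over one real number and two integers.

### 2.2 Nearest limited memory matrices

From now on, let $q\le m<n$ and $h=n-m$. We study the problem

$$\text{minimize } d(X,A)\quad\text{subject to}\quad XS=AS,\quad X\in{\mathcal L}_{m,n},\tag{7}$$

and denote its optimal value by $d^*$. For each $\alpha<\lambda_1(A)$, the matrix

$$\alpha I+A_\alpha S(S^TA_\alpha S)^{-1}S^TA_\alpha\tag{8}$$

is feasible, and it is positive definite if $\alpha>0$. Thus $d^*<\infty$ for all the measures (2). For $0\le j\le m$, write $J_j=\{j+1,\dots,j+h\}$.

**Theorem 2.** *Let $d$ be any measure (1) with $d^*<\infty$.*

*(a) If $|J|=h$ and $t_i(\alpha)$ is finite for $i\in J$, then $X(\alpha,J)$ is feasible in (7), with value $\Phi((t_i(\alpha))_{i\in J})$.*

*(b) The optimal value is*

$$d^*=\min_{0\le j\le m}\ \ \min_{\lambda_{j+1}(A)\le\alpha\le\lambda_{j+h}(A)}\Phi\big(t_{j+1}(\alpha),\dots,t_{j+h}(\alpha)\big),$$

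*and every minimizing pair gives an optimal solution $X(\alpha,J_j)$.*

*Proof.* Part (a) follows from Lemma 2, which gives $\operatorname{rank}(X(\alpha,J)-\alpha I)\le n-|J|=m$.

For (b), note that ${\mathcal L}_{m,n}$ is the union over $0\le j\le m$ of the closed sets

$$\{X:\lambda_{j+1}(X)=\lambda_{j+h}(X)\}=\bigcup_\alpha\mathcal E(\alpha,j,m-j).$$

The sublevel sets of $d$ are compact, so (7) has a solution, which lies in some $\mathcal E(\alpha,j,m-j)$. Let $J$ be the corresponding set in Theorem 1.

If $\lambda_{j+1}(A)\le\alpha\le\lambda_{j+h}(A)$, then $J=\{i\in J_j:t_i(\alpha)\ne0\}$, and $d^*$ has the stated form. If $\alpha>\bar\alpha:=\lambda_{j+h}(A)$, then $J\supseteq J_j$ and $t_i(\alpha)\ge t_i(\bar\alpha)\ge0$ for $i\in J_j$. Hence $d^*\ge\Phi((t_i(\bar\alpha))_{i\in J_j})$. The case $\alpha<\lambda_{j+1}(A)$ is symmetric. Part (a) gives the reverse inequality. ∎

For $q=0$, we have $t_i(\alpha)=\alpha-\lambda_i(A)$ when $M=I$, and $t_i(\alpha)=\alpha/\lambda_i(A)-1$ when $M=A$ and $\alpha>0$. Minimizing over $\alpha$ then gives the means of consecutive eigenvalues found in [1].

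The proof also applies to each $j$ separately. Taking $j=0$ gives the nearest matrix of the form $\alpha I+UU^T$ used in [4]. That matrix satisfies $X\succeq\lambda_1(A)I$, so it inherits positive definiteness from $A$ in any weighted norm.

In general, neither the eigenvectors nor the shift from [1] remain optimal. Take $n\ge3$, $m=q=1$, $M=I$, $S=e_1$ and $A=I+\beta(e_1e_2^T+e_2e_1^T)$ with $0<\beta<1$, where $e_1,e_2$ are coordinate vectors. The shift $\alpha=1$ is infeasible. For $u=1-\alpha\ne0$ there is exactly one feasible matrix, and it satisfies

$$X-A=\operatorname{diag}(0,\ \beta^2/u-u,\ -u,\dots,-u).$$

The least value of $\|X-A\|_F^2$ is $2\beta^2(\sqrt{n-1}-1)$. It is attained at $|u|=\beta(n-1)^{-1/4}$, where $X$ does not commute with $A$. The Frobenius shift from [1] has $|u|=\beta/(n-1)$, and using it here increases the distance by a factor of order $n^{3/4}$.

### 2.3 Global optimization of the shift

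We now show how to carry out the minimization in Theorem 2 for the measures (2). For $u\ge0$, let $\tau_-(u)\le0\le\tau_+(u)$ be the solutions of $\phi(\tau)=u$, and set $A^\pm(u)=A+\tau_\pm(u)K$. For norms, this is $A\pm uK$. By (4),

$$\phi(t_i(\alpha))\le u\iff\lambda_i(A^-(u))\le\alpha\le\lambda_i(A^+(u)).\tag{9}$$

Let $\delta^*$ be the optimal value of (7) when $\Gamma$ is replaced by the maximum. For $\phi(t)=|t|$, this is the distance in the weighted $l^2$ norm.

**Theorem 3.** *The number $\delta^*$ is the least $u\ge0$ such that*

$$\min_{0\le j\le m}\big[\lambda_{j+h}(A^-(u))-\lambda_{j+1}(A^+(u))\big]\le0.$$

*For this $u$, a minimizing $j$, and any $\alpha$ between the two eigenvalues, $X(\alpha,J_j)$ attains $\delta^*$.*

*Proof.* By (9), $\phi(t_i(\alpha))\le u$ holds for all $i\in J_j$ exactly when $\lambda_{j+h}(A^-(u))\le\alpha\le\lambda_{j+1}(A^+(u))$. Now apply Theorem 2. ∎

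The left-hand side is continuous and nonincreasing in $u$, so $\delta^*$ can be found by bisection. It is zero only if $A\in{\mathcal L}_{m,n}$. An estimate within a factor of two suffices to treat every other $\Gamma$.

**Theorem 4.** *Let $0<\varepsilon\le1$ and $0<\delta\le\delta^*\le2\delta$. Let $\mathcal G$ consist of $0$ and the numbers $\frac{\varepsilon\delta}{2n}(1+\frac\varepsilon2)^r$, $r=0,1,\dots$, up to the first one that is at least $2n\delta$. Let $\mathcal A$ be the set of eigenvalues of the $O(\varepsilon^{-1}\log(n/\varepsilon))$ matrices $A^\pm(u)$, $u\in\mathcal G$. Let $u_i(\alpha)$ be the least $u\in\mathcal G$ satisfying (9), or $\infty$ if there is none.*

*If $\alpha\in\mathcal A$ and $j\in\{0,\dots,m\}$ minimize $\Gamma((u_i(\alpha))_{i\in J_j})$, then*

$$d(X(\alpha,J_j),A)\le(1+\varepsilon)d^*.$$

*Proof.* Since $\|x\|_\infty\le\Gamma(x)\le\|x\|_1$, we have $\delta\le d^*\le2n\delta$. Let $(\alpha^*,j^*)$ be optimal in Theorem 2. For $i\in J_{j^*}$, we have $\phi(t_i(\alpha^*))\le 2n\delta$, and so

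$$u_i^*:=u_i(\alpha^*)\le\Big(1+\frac\varepsilon2\Big)\phi(t_i(\alpha^*))+\frac{\varepsilon\delta}{2n}.$$

It follows that $\Gamma(u^*)\le(1+\varepsilon)d^*$.

The intervals $[\lambda_i(A^-(u_i^*)),\lambda_i(A^+(u_i^*))]$, $i\in J_{j^*}$, all contain $\alpha^*$. An endpoint $\alpha'$ of their intersection belongs to $\mathcal A$ and satisfies $u_i(\alpha')\le u_i^*$ for these $i$. The minimum in the statement is thus at most $(1+\varepsilon)d^*$. Since $\phi(t_i(\alpha))\le u_i(\alpha)$, Theorem 2(a) completes the proof. ∎

The numbers $u_i(\alpha)$ are read from the table of computed eigenvalues. For a given weight, one table serves all unitarily invariant norms, and its size does not depend on any condition number.

For the measures behind the classical updates, the dependence on the accuracy can be made polylogarithmic. The difficulty is that the objective is a sum over only some of the roots of a polynomial, so direct elimination can give exponential degree. We replace it by a rational function summed over all the roots. For this we combine Newman's approximation of $|x|$ [12] with a standard formula for the sum of the smallest entries of a vector (see [13]).

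We also use the following fact [14, Chapter 11]. For a first-order formula over the reals with rational coefficients and a fixed number of variables, one can decide satisfiability and compute a real algebraic solution in time polynomial in the length of the formula and the degrees of its polynomials.

**Theorem 5.** *Let $d$ be the $p$th power of a weighted Schatten $p$-norm, for a fixed integer $p\ge1$, or one of the three Stein losses. Given rational $A,M,S$ and integers $m$ and $b\ge0$, a feasible matrix for (7) with value at most $d^*+2^{-b}$ can be found in a number of bit operations polynomial in $b$ and the input length. The matrix (for the Stein loss, its inverse) is specified in the form (6), by a real algebraic number $\alpha$ and a set $J$.*

*Proof.* Inversion preserves the set of positive definite matrices in ${\mathcal L}_{m,n}$. It turns the Stein loss problem for $(A,S)$ into the inverse Stein loss problem for $(A^{-1},AS)$, so the Stein loss needs no separate treatment.

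Call a rational number, polynomial or rational function *short* if its degree and bit length are polynomially bounded. Put $\eta=2^{-b}/(10n)$. From a matrix (8), compute a short integer $\Theta\ge d^*+2$.

*Step 1: a bounded range.* Let $c=2\Theta+3$. We compute a short $a<0$, with $a>-1$ for the Stein losses, such that some $\alpha'$ and some set $J'$ of $h$ indices satisfy

$$t_i(\alpha')\in[a,c]\quad(i\in J'),\qquad\sum_{i\in J'}\phi(t_i(\alpha'))\le d^*+n\eta.$$

Let $(\alpha^*,J')$ be optimal, so that $\phi(t_i(\alpha^*))\le\Theta$ for $i\in J'$. For $\phi=|t|^p$, take $\alpha'=\alpha^*$ and $a=-\Theta$. For the symmetrized loss, take $\alpha'=\alpha^*$ and $1+a=1/(\Theta+2)$.

For the inverse Stein loss, we have $t_i(\alpha^*)\le2\Theta+2$. Round $\max(t_i(\alpha^*),0)$ up to a multiple $s_i$ of $\eta$, and let $\alpha'=\min_{i\in J'}\lambda_i(A+s_iK)$. By (4), $\alpha'\ge\alpha^*$ and

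$$-1<t_i(\alpha^*)\le t_i(\alpha')\le s_i\le c\qquad(i\in J').$$

As $\phi$ decreases on $(-1,0]$ and is 1-Lipschitz on $[0,\infty)$, each term of the objective grows by at most $\eta$.

The number $\alpha'$ is an eigenvalue of a short matrix, so its minimal polynomial is short. Its resultant in $\alpha$ with the polynomial of Lemma 1(b) is a short nonzero polynomial that vanishes at $t_i(\alpha')$. Cauchy's root bound now gives $1+t_i(\alpha')\ge2^{-N}$, where $N$ is an a priori polynomial in $b$ and the input length. Take $1+a=2^{-N}$.

*Step 2: a rational cost function.* Choose a short closed interval on which $\phi$ is finite and whose interior contains $[a,c]$. On it, compute a continuous piecewise polynomial $\tilde\phi$ with a description of polynomial length and $|\tilde\phi-\phi|\le\eta/2$.

For $|t|^p$, take $\tilde\phi=\phi$. For the other functions, use Taylor expansions about the midpoints of the polynomially many intervals $2^r\le1+t\le2^{r+1}$ involved. These converge geometrically with ratio $1/3$. Rounding their coefficients and adjusting their constant terms gives rational pieces that join continuously.

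Let $\omega$ be the continuous piecewise linear function that equals $1$ on $[a,c]$ and $0$ outside the larger interval, and is linear in between. Apply Lemma 3(b), with accuracy $\eta/2$, to $\Theta+\omega(\tilde\phi-\Theta)$. We obtain a short rational function $\rho$ without real poles, with $\rho(\pm\infty)=\Theta$, and a short $R$ such that

$$|\rho|\le R\ \text{ and }\ \rho\ge\min(\phi,\Theta)-\eta\ \text{ on }[-\infty,\infty],\qquad\rho\le\phi+\eta\ \text{ on }[a,c].\tag{10}$$

*Step 3: a sum over all the roots.* Let $F(\alpha)$ be the sum of the $h$ smallest of the numbers $\rho(t_i(\alpha))$. Then

$$F(\alpha)=\max_{|\tau|\le R}\Big[h\tau-\sum_{i=1}^n\max\{\tau-\rho(t_i(\alpha)),0\}\Big].$$

Indeed, the bracket is at most the sum of any $h$ of these numbers, and it equals $F(\alpha)$ when $\tau$ is the $h$th smallest.

Replace $\max\{x,0\}$ by $(x+r_L(x))/2$, with $r_L$ from Lemma 3(a) and $L$ the least integer such that $2^L\ge\max(2R,n/\eta)$. The bracket becomes

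$$H(\alpha,\tau)=h\tau-\sum_{i=1}^n\psi(\tau,t_i(\alpha)).$$

Here $\psi$ is a short rational function whose denominator has no real zeros, and $|\max_{|\tau|\le R}H(\alpha,\tau)-F(\alpha)|\le\eta$.

In the notation of Lemma 1, divide the values of $\alpha$ into at most $(n+1)^2$ classes, according to $\nu$ and the degree $e$ of $\chi_\nu(\alpha,\cdot)$. Each class is described by the vanishing or nonvanishing of short polynomials in $\alpha$. On a class, the companion matrix $C(\alpha)$ of $t^\nu\chi_\nu(\alpha,t)$ is rational in $\alpha$, and its eigenvalues are the finite $t_i(\alpha)$. Therefore

$$H(\alpha,\tau)=h\tau-\operatorname{tr}\psi(\tau,C(\alpha))-(n-\nu-e)\,\psi(\tau,\infty).$$

This is a short rational function of $(\alpha,\tau)$. It can be computed in polynomial time from determinants of polynomial matrices in two variables.

*Step 4: bisection.* For rational $\gamma$, the statement "$H(\alpha,\tau)\le\gamma$ for all $|\tau|\le R$" is now a formula in two variables, of polynomial length and degree. Bisection on $\gamma\in[-nR-1,nR+1]$ gives a number $\hat\alpha$ that minimizes $\max_\tau H$ to within $\eta$. By Step 1 and (10),

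$$F(\hat\alpha)\le F(\alpha')+3\eta\le d^*+(2n+3)\eta.$$

Let $J$ index the $h$ smallest of the algebraic numbers $\rho(t_i(\hat\alpha))$. By (10),

$$\sum_{i\in J}\min\{\phi(t_i(\hat\alpha)),\Theta\}\le d^*+(3n+3)\eta\le d^*+2^{-b}<\Theta.$$

No term is therefore truncated at $\Theta$, and Theorem 2(a) shows that $X(\hat\alpha,J)$ has the required properties. ∎

The degree of the polynomial time bound does not depend on $m$ or $q$. We regard Theorem 5 as a complexity result, and Theorem 4 as the method to implement.

### 2.4 Reducing matrices that are stored with limited memory

In a quasi-Newton method, the data themselves have low-rank plus shift form. A subspace with $m$ spare dimensions then contains all the vectors that must be computed.

**Theorem 6.** *Let $A=aI+UC_1U^T$ and $M=cI+UC_2U^T$, where $U\in\mathbb R^{n\times k}$, the range of $U$ contains that of $S$, and $n>k+m$. In $O(n(k+m)^2)$ operations, one can compute $Q\in\mathbb R^{n\times(k+m)}$ with orthonormal columns such that the following hold.*

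*(a) The eigenvalues of $A+tK$ are those of $Q^T(A+tK)Q$, together with $n-k-m$ copies of $a+tc$.*

*(b) For every pair $(\alpha,J)$ in Theorem 2(a), one may take $X(\alpha,J)=\alpha I+Q(X'-\alpha I)Q^T$, where $X'$ is a matrix (6) for the data $Q^TAQ$, $Q^TMQ$, $Q^TS$, and $\operatorname{rank}(X'-\alpha I)\le m$.*

*Proof.* Let $Q$ be the first $k+m$ columns of the orthogonal factor in a Householder QR factorization of $U$. On the orthogonal complement of the range of $U$, we have $A=aI$ and $K=cI$. This proves (a).

By (5), the list of numbers $t_i(\alpha)$ consists of the list for the compressed data and $n-k-m$ copies of $t_0=(\alpha-a)/c$. In total, $t_0$ occurs at least $n-k$ times. Since $J$ omits only $m$ indices, it contains at least $n-k-m$ indices with the value $t_0$.

Assign to $n-k-m$ of these a $K$-orthonormal basis of the orthogonal complement of the range of $Q$. Then (6) equals $\alpha I$ on that complement, also when $t_0=0$. The other $k$ values form a sublist of the compressed list and define $X'$. The rank bound follows from Lemma 2. ∎

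Compression by a QR factorization is also used in [1, 15]. With the spare dimensions, it covers every measure (1). This includes the Stein and inverse Stein losses, for which the reduction theorems of [1, Section 2.3] have no counterpart.

## 3 Least-change limited memory quasi-Newton updates

### 3.1 The updates

Let $B$ be the current Hessian approximation. Let the columns of $S$ and $Y$ be steps and gradient differences, with $S^TY$ symmetric. The least-change principle under a memory limit is the problem

$$\text{minimize } d(X,B)\quad\text{subject to}\quad XS=Y,\quad X\in{\mathcal L}_{m,n}.\tag{11}$$

Let $\widehat B$ solve the same problem without the memory limit. For $q=1$, this is the PSB update for the Frobenius norm, the BFGS update for the inverse Stein loss, and the DFP update for the Stein loss [2, 3].

**Theorem 7.** *Let $d$ be a squared weighted Frobenius norm, or let $d$ be the Stein or inverse Stein loss, with $B\succ0$ and $S^TY\succ0$. Then (11) has the same solutions as (7) with $A=\widehat B$. A feasible matrix within a factor $1+\varepsilon$, or an additive error $2^{-b}$, of optimal in (7) has the same guarantee in (11).*

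*Proof.* We use the Pythagorean identity for Bregman projections; see [16] for the Bregman view of quasi-Newton updates. The squared norm and the inverse Stein loss have the form

$$d(X,B)=f(X)-f(B)-\langle\nabla f(B),X-B\rangle,$$

with $f(X)=\operatorname{tr}(WXWX)$ and $f(X)=-\log\det X$, respectively. Optimality of $\widehat B$ gives $\langle\nabla f(\widehat B)-\nabla f(B),X-\widehat B\rangle=0$ whenever $XS=Y$. Hence

$$d(X,B)=d(X,\widehat B)+d(\widehat B,B).$$

For the Stein loss, apply this to the inverse matrices and the constraint $X^{-1}Y=S$. The last term is a nonnegative constant and $\widehat BS=Y$, so the claims follow. ∎

Suppose that $B\in{\mathcal L}_{m,n}$ and $q=1$. For PSB, BFGS and DFP, Theorem 6 applies with $U$ formed by the stored vectors of $B$, the step and the gradient difference. The work on $n$-dimensional vectors is then $O(nm^2)$, and all eigenvalue problems in Theorems 3 and 4 have order $2m+2$. The new matrix satisfies the secant equation exactly for every $\varepsilon$, and it is positive definite for BFGS and DFP. It equals the full memory update whenever that update lies in ${\mathcal L}_{m,n}$.

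### 3.2 A note about further eigenvalue constraints

To ensure convergence, one may want the eigenvalues of $X$ to lie in a given interval. Without weights and secant equations, this is easy in every unitarily invariant norm. Mirsky's inequality [17] states that $\|X-A\|\ge\Gamma((|\lambda_i(X)-\lambda_i(A)|)_i)$. It therefore suffices, for each $j$, to keep the eigenvectors of $A$, project the eigenvalues indexed outside $J_j$ onto the interval, and minimize a convex function of the common value of the others.

With a weight, the situation changes. Shu [11] recently proved NP-hardness of the related unbalanced Procrustes problem. The proof below does not use that result.

**Theorem 8.** *Consider minimizing $\|W^{1/2}(X-A)W^{1/2}\|_F^2$, for rational $A$ and rational diagonal $W\succ0$, under one of the following constraints:*

*(a) $X$ has the eigenvalues $1$ and $-1$, each with multiplicity $n/2$;*

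*(b) $X\in{\mathcal L}_{m,n}$ and $-I\preceq X\preceq I$;*

*(c) $X\in{\mathcal L}_{m,n}$ and $X\succeq0$.*

*With $m$ part of the input, each problem is NP-hard. Unless P = NP, its optimal value cannot be approximated within a factor $1+\varepsilon$ in time polynomial in $1/\varepsilon$ and the input length.*

*Proof.* Take a simple graph on $\{1,\dots,k\}$, and let $\mu$ be the least number of edges left uncut by a bipartition. Computing $\mu$ is NP-hard [18]. Put $\eta=1/(100k^5)$.

*Construction for (a).* Index the rows and columns by $\pm1,\dots,\pm k$, and let $\mathcal O$ be the feasible set. Let $C_{ij}=C_{-i,-j}=1/(i+j)$ when $\{i,j\}$ is an edge, with all other entries zero. Set

$$W=\operatorname{diag}(w_i),\qquad w_i=2k+i,\qquad A_{ij}=\frac{\eta(i+j)^2C_{ij}}{2w_iw_j}.$$

Define the seminorm $|Z|=\big(\frac12\sum_{i,j}(i+j)^2Z_{ij}^2\big)^{1/2}$. It ignores the entries $(i,-i)$ and satisfies $|Z|\le2k\|Z\|_F$. Each of $|C|$, $\|C\|_F$ and $\sqrt{2\mu}$ is at most $k$.

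We have $w_iw_j-\frac12(i+j)^2=u_i+u_j$, where $u_i=2k^2+2ki-i^2/2$. The rows of any $X\in\mathcal O$ are unit vectors. On $\mathcal O$, the objective therefore equals $|X-\eta C|^2$ plus a known rational constant. Let $\theta=\min_{X\in\mathcal O}|X-\eta C|$.

*Upper bound.* Let $\sigma\in\{\pm1\}^k$ describe an optimal bipartition. Let $\Sigma_{i,-i}=\sigma_{|i|}$, with all other entries zero. Then $\Sigma\in\mathcal O$, so $\theta\le\eta k$.

Let $Z$ be $\eta C$ with the entries of the uncut edges set to zero. Then $\Sigma Z+Z\Sigma=0$, so $(\Sigma+Z)^2=I+Z^2$. Since $\|Z\|_2<1$, the matrix $X=(\Sigma+Z)(I+Z^2)^{-1/2}$ lies in $\mathcal O$. Moreover,

$$\|X-\Sigma-Z\|_F=\|(I+Z^2)^{1/2}-I\|_F\le\eta^2k^2/2.$$

As $|\Sigma+Z-\eta C|=\eta\sqrt{2\mu}$, we obtain $\theta\le\eta\sqrt{2\mu}+\eta^2k^3$.

*Lower bound.* Let $X$ attain $\theta$. Put $x_i=X_{i,-i}$, and now let $Z$ be $X$ with these entries set to zero. Then $|Z|=|X|\le2\eta k$, so

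$$\|Z\|_F^2\le2|Z|^2\le\zeta:=8\eta^2k^2.$$

The rows of $X$ are unit vectors, so $\sigma_i=\operatorname{sign}(x_i)$ satisfies $|x_i-\sigma_i|\le\zeta$. For $i,j>0$, entry $(i,-j)$ of the equation $X^2=I$ reads

$$x_iZ_{-i,-j}+x_jZ_{ij}+(Z^2)_{i,-j}=0.$$

If $\sigma_i=\sigma_j$, this gives $|Z_{ij}+Z_{-i,-j}|\le3\zeta$. The four entries of an edge left uncut by $\sigma$ therefore contribute at least

$$\tfrac12\big(2\eta-(i+j)(Z_{ij}+Z_{-i,-j})\big)^2\ge2(\eta-3k\zeta)^2$$

to $\theta^2$. There are at least $\mu$ such edges, so $\theta\ge\eta\sqrt{2\mu}-24\eta^2k^4$. Together, the bounds give

$$|\theta^2/\eta^2-2\mu|\le48\eta k^5<\tfrac12.$$

Knowing the optimal value in (a) to within $\eta^2/2$ thus determines $\mu$.

*Constraints (b) and (c).* Choose a polynomially bounded integer $\omega\ge\|W\|_2^2(1+\|A\|_2)$. Let $g$ be the objective above with $A$ replaced by $A'=A-\omega W^{-2}$. This adds $2\omega\operatorname{tr}X$ and a known constant, and the trace vanishes on $\mathcal O$. Also, $0\preceq\nabla g\preceq4\omega I$ on $\mathcal O$.

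Consider the data $A'\oplus I_{k+1}$ and $W\oplus\Omega I_{k+1}$, with $m=k$ and $\Omega=4\omega k/\eta$. For each $V\in\mathcal O$, the matrix $V\oplus I_{k+1}$ satisfies (b) and has the value $g(V)$.

Conversely, suppose only that $X\succeq-I$ and $\operatorname{rank}(X-\alpha I)\le k$. The trailing block of $X$ has the eigenvalue $\alpha$, so it contributes at least $\Omega^2(\alpha-1)^2$. The leading block $X_1$ equals $\alpha I$ on a subspace of dimension $k$. Let $P$ be the orthogonal projector onto it. Then $V=2P-I\in\mathcal O$ and

$$X_1-V-(\alpha-1)P=X_1+I-(\alpha+1)P\succeq0.$$

By convexity of $g$, the value of $X$ is at least

$$g(V)-4\omega k|\alpha-1|+\Omega^2(\alpha-1)^2\ge g(V)-\eta^2/4.$$

The optimal value is thus within $\eta^2/4$ of $\min_{\mathcal O}g$, with or without the bound $X\preceq I$. This settles (b). Adding $I$ to both $X$ and the given matrix settles (c).

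In all three cases, the optimal value and $1/\eta$ are bounded by polynomials in $k$. An inverse polynomial relative error therefore suffices to determine $\mu$. ∎

The set in (a) is $\mathcal E(1,k,0)\cap\mathcal E(-1,0,k)$. Theorem 1 thus solves the weighted problem for one level, while two levels already make it NP-hard.

## 4 Conclusions and further work

We have extended the nearest limited memory matrix theorems of [1] to all weighted unitarily invariant norms and to secant equations. The eigenvectors of $A$ are replaced by eigenvectors of the pencil $A-\alpha I+tK$, and the shift can still be optimized globally at a moderate cost. The same extension for arbitrary eigenvalue constraints is NP-hard.

These results concern a single update. We have not proved convergence rates for the resulting optimization methods or tested them numerically, and both are natural next steps. We also leave open the complexity of combining secant equations with eigenvalue bounds in an unweighted norm, and the direct problem (11) for measures without a Pythagorean identity.

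## A Appendix

### A.1 Results on semidefinite matrix pencils

The first lemma collects standard facts in a form that allows the pencil to be singular. Fix $\alpha$, and let

$$\mathcal N=\ker A_\alpha\cap\ker K,\qquad\nu=\dim\mathcal N,\qquad\mathcal K_t=\ker(A_\alpha+tK)\cap\mathcal N^\perp.$$

Write $\det(A_\alpha+tK+zI)=\sum_r\chi_r(\alpha,t)z^r$.

**Lemma 1.** *(a) The matrix $K$ is positive definite on each $\mathcal K_t$, and these spaces are mutually $K$-orthogonal. Every real $t\ne0$ occurs exactly $\dim\mathcal K_t$ times among the $t_i(\alpha)$.*

*(b) The least $r$ with $\chi_r(\alpha,\cdot)\not\equiv0$ is $\nu$. The complex roots of $t^\nu\chi_\nu(\alpha,t)$, with multiplicities, are exactly the finite $t_i(\alpha)$.*

*Proof.* The space $\mathcal N^\perp$ is invariant under $A_\alpha$ and $K$. Let $\chi(t)$ be the determinant of the restriction of $A_\alpha+tK$ to it.

Suppose that $(A_\alpha+tK)v=0$ for a complex $t$ and a nonzero complex $v\perp\mathcal N$. Then $v^*Kv>0$, since otherwise $Kv=A_\alpha v=0$. Hence $t=-v^*A_\alpha v/v^*Kv$ is real. Thus $\chi$ is nonzero and has only real roots. Since $\det(A_\alpha+tK+zI)=z^\nu(\chi(t)+O(z))$, the first claim in (b) follows, and $\chi=\chi_\nu(\alpha,\cdot)$. For $v\in\mathcal K_t$ and $v'\in\mathcal K_{t'}$, symmetry gives $(t-t')v^TKv'=0$.

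Split $\mathcal N^\perp$ into $\mathcal K_t$ and its orthogonal complement. For small $s$, block elimination shows that the restriction of $A_\alpha+(t+s)K$ has the same determinant and inertia as

$$\big(sK_{11}+O(s^2)\big)\oplus\big(D+O(s)\big),$$

where $K_{11}\succ0$ has order $\dim\mathcal K_t$ and $D$ is nonsingular. So $t$ is a root of $\chi$ of multiplicity $\dim\mathcal K_t$, and exactly that many eigenvalues change from negative to positive as $s$ passes through zero.

For $t\ne0$, equation (5) shows that this is also the number of indices with $t_i(\alpha)=t$. The number of indices with $t_i(\alpha)=0$ is $\dim\ker A_\alpha=\nu+\dim\mathcal K_0$. ∎

**Lemma 2.** *The matrix $X=X(\alpha,J)$ satisfies $XS=AS$. The eigenvalues of $M^{-1}(X-A)$ are the numbers $t_i=t_i(\alpha)$, $i\in J$, padded with zeros, and*

$$n_-(X-\alpha I)=\#\{i\notin J:t_i>0\},\qquad n_+(X-\alpha I)=\#\{i\notin J:t_i<0\}.$$

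*Proof.* We may assume that $t_i\ne0$ for $i\in J$. The first claim follows from $KS=0$. Since $KM^{-1}K=K$, the vectors $M^{-1/2}Kv_i$ are orthonormal, which gives the second.

Every vector has a unique representation $x=\sum_{i\in J}c_iv_i+w$ with $v_i^TKw=0$ for all $i\in J$. From $A_\alpha v_i=-t_iKv_i$, we get

$$x^TA_\alpha x=-\sum_{i\in J}t_ic_i^2+w^TA_\alpha w,\qquad x^T(X-\alpha I)x=w^TA_\alpha w.$$

By Sylvester's law of inertia, $n_-(X-\alpha I)=n_-(A_\alpha)-\#\{i\in J:t_i>0\}$, and similarly for $n_+$. Now use (5) with $\tau=0$. ∎

### A.2 Results on rational approximation

The next lemma is a version of Newman's construction [12]. We include a proof because we need rational coefficients and bounds on the whole real line.

**Lemma 3.** *(a) For an integer $L\ge1$, one can compute, in time polynomial in $L$, a rational function $r_L$ without real poles such that $0\le r_L(x)\le|x|$ on $\mathbb R$ and $|x|-r_L(x)\le2^{-L}$ for $|x|\le2^L$.*

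*(b) Let $f$ be continuous and piecewise polynomial, with rational coefficients and breakpoints, and equal to $\Theta$ outside a bounded interval. For rational $\eta>0$, one can compute a rational function $\rho$ without real poles such that $\rho(\pm\infty)=\Theta$ and $|\rho-f|\le\eta$ on $\mathbb R$. The time is polynomial in the degrees of the pieces and the description lengths of $f$ and $\eta$.*

*Proof.* (a) Let $P(x)=\prod_{i=-L}^L(x+2^i)^{2L}$ and

$$r_L(x)=x\,\frac{P(x)-P(-x)}{P(x)+P(-x)}.$$

This function is even, and its denominator is positive. For $x\ge0$, we have $\beta=P(-x)/P(x)\in[0,1]$ and $x-r_L(x)=2x\beta/(1+\beta)\in[0,x]$. This settles the case $x\le2^{-L}$. For $2^{-L}\le x\le2^L$, some ratio $|x-2^i|/(x+2^i)$ is at most $1/3$. Then $\beta\le9^{-L}$, and the error is at most $2^{L+1}9^{-L}\le2^{-L}$.

(b) Let $f=p_i$ on $[a_{i-1},a_i]$ for $i=1,\dots,s$, and let $f=\Theta$ outside $[a_0,a_s]\subseteq[-T,T]$, where $T\ge1$. Then

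$$f(t)-\Theta=\sum_{i=1}^s\Big[p_i\Big(\frac{a_{i-1}+a_i+|t-a_{i-1}|-|t-a_i|}{2}\Big)-p_i(a_{i-1})\Big].$$

Replace each absolute value by $r_L$, and call the result $G(t)$. On the relevant range, the $p_i$ have Lipschitz constants of polynomial bit length. A polynomially bounded $L$ therefore gives $|\Theta+G-f|\le\eta/2$ on $[-4T,4T]$.

Since $0\le r_L(x)\le|x|$, we also have $|G(t)|\le C(1+|t|/T)^D$ on $\mathbb R$, where $D$ is the largest degree and $C$ has polynomial bit length. Choose the least $N$ with $2N>3D$ and $C2^{3D-2N}\le\eta/2$, and let

$$\rho(t)=\Theta+\frac{G(t)}{1+(t/(2T))^{2N}}.$$

For $|t|\le T$, the denominator changes $G$ by at most $C2^D4^{-N}\le\eta/2$. For $T\le|t|\le4T$, we have $f=\Theta$ and $|G|\le\eta/2$. For $u=|t|/(2T)\ge2$, we have $f=\Theta$ and

$$|\rho-\Theta|\le C(1+2u)^Du^{-2N}\le Cu^{3D-2N}\le\eta/2.$$

The bound $Cu^{3D-2N}$ also shows that $\rho(\pm\infty)=\Theta$. ∎
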